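\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\true}{\textsc{true}}
\newcommand{\false}{\textsc{false}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\then}{\triangleright}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Lab}{\mathrm{Lab}}
\newcommand{\Claims}{\mathrm{Claims}}
\newcommand{\Start}{\mathrm{Start}}
\newcommand{\Follow}{\mathrm{Follow}}
\newcommand{\Audit}{\mathrm{Audit}}
\newcommand{\atmost}{\mathrm{atmost}}
\newcommand{\Def}{\mathrm{Def}}

\title{A Polynomial-Time Translation for Fair-Satisfiability}
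\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown's notion of fair-satisfiability gives a meaning to quantified
formulas over the reals that contain divisions. His translation algorithm
turns a positive prenex formula into an equivalent polynomial formula with
the same variables and quantifier blocks. It takes exponential time in the
worst case. We observe that meeting its specification for single atoms in
deterministic polynomial time would derandomize identity testing for
arithmetic formulas. We nevertheless translate whole formulas in
deterministic polynomial time, writing polynomials as unexpanded
expressions. The variables and blocks are unchanged whenever the input is
closed or does not begin with a universal quantifier. For the remaining
inputs, the output is a disjunction of polynomially many formulas with the
original prefix. With expanded polynomials and no new variables,
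exponential size is unavoidable. If variables may be added to the existing
blocks, a linear number of symbols suffices for every input with at least
two blocks.
\end{abstract}

\section{Introduction}
This paper is about the cost of removing divisions from a quantified
formula over the real numbers. Brown~\cite{Brown} proposed a semantics for
such formulas, called \emph{fair-SAT}. His main theorem is the correctness
of an algorithm that translates a positive prenex formula $F$ into a
division-free formula $H$, with the same variables and the same quantifier
blocks, such that $H$ is true exactly when $F$ is fair-SAT. Keeping the
variables and blocks matters, since they govern the exponent in the cost of
real quantifier elimination. However, the theorem comes with no bound on
the cost of the translation, and that cost can be exponential.

We show that a translation can be computed in deterministic polynomial time
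(Theorem~\ref{thm:main}), provided that polynomials are left unexpanded.
The output has exactly the variables and blocks of $F$, with one exception.
If $F$ has free variables \emph{and} begins with $\forall$, the output is a
disjunction of polynomially many formulas, each with the variables and
blocks of $F$. Even then a single such formula of polynomial size exists,
and a randomized algorithm finds it with high probability
(Theorem~\ref{thm:random}). We also show that, for inputs with at least two
blocks, adding variables to the last two blocks brings the output down to a
linear number of symbols (Theorem~\ref{thm:linear}).

The rest of this section reviews earlier work and the obstacles to a fast
translation. Section~\ref{sec:what} puts fair-SAT into the form that we
need. Section~\ref{sec:alg} presents the algorithm,
Section~\ref{sec:props} proves the properties on which it relies, and
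Section~\ref{sec:correct} proves it correct. Section~\ref{sec:other} gives
the randomized and the linear translations.

\subsection{Translating divisions --- existing approaches}
A \emph{term} is an expression tree built from variables and integers,
written in binary, by the binary operations $+,-,\times,\dv$. Subterms are
not shared, and powers abbreviate repeated products. This applies to output
as well as input, so a division-free term of polynomial size has polynomial
degree. An \emph{atom} compares two terms by one of
$=,\neq,<,\leq,>,\geq$. A term or atom is \emph{defined} at a point if
evaluating it there involves no division by zero.

Our input, like Brown's, is a \emph{positive prenex} formula
\[
F \;=\; Q_1X_1\cdots Q_kX_k\,[\Phi(A_1,\ldots,A_m)].
\]
The blocks $X_1,\ldots,X_k$ are nonempty, their quantifiers alternate, and
$\Phi$ combines the atom occurrences $A_r$ and boolean constants using
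$\wedge$ and $\vee$. We write $X_0$ for the free variables and put
$Q_0=\exists$. We call $Q_i$ the \emph{owner} of the variables in $X_i$.
There are $n$ variables in all, ordered with the free ones first and the
others as in the prefix. We assume $m,n\geq1$.

Fair-SAT counts an undefined atom against the quantifier that made the
division by zero unavoidable.

\begin{definition}[fair value]\label{def:value}
Let $A$ be an atom of $F$ and $a\in\R^n$. If $A$ is defined at $a$, its
\emph{fair value} at $a$ is its truth value. Otherwise, its \emph{culprit}
is the first variable $v$ such that $A$ is undefined at every point that
agrees with $a$ up to and including $v$. The fair value is then \true{} if
the culprit is owned by $\forall$, and \false{} if it is owned by $\exists$.
\end{definition}

Brown's algorithm replaces each atom by a quantifier-free formula for its
fair value. To find the culprit it tests whether a denominator is
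\emph{nullified}, that is, whether it becomes the zero polynomial in the
later blocks once the earlier blocks have values. We know of no other
translation for this semantics. Davenport, England, McCallum and
Uncu~\cite{DEMU} discuss translations that require denominators to be
nonzero. Leaving division by zero uninterpreted, as SMT-LIB does, makes the
quantified theory undecidable~\cite{Brown,Jovanovic}.

There are two standard ways to test nullification without computing
coefficients. The correct test sequences of Heintz and Schnorr~\cite{HS}
consist of small integer points, but are chosen at random. Koiran's witness
sequences~\cite{Koiran} (see also~\cite[Section~4]{BC}) are explicit, but
have doubly exponential coordinates. These are obtained by repeated
squaring, which calls for new variables or shared subterms. Neither method
gives a deterministic polynomial-time translation with the original
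variables.

\subsection{Problems with listing coefficients}
Brown expresses nullification by setting every coefficient to zero.
Consider
\[
\forall u_1,\ldots,u_t\,\exists y_1,\ldots,y_t
\Big[\dv\Big(1,\sum_{j=1}^t u_j\cdot\dv(1,y_j+1)\Big)=1\Big].
\]
Once the inner divisions are cleared, the outer denominator is
$\sum_j u_j\prod_{i\neq j}(y_i+1)$. The coefficient of $\prod_{i\in S}y_i$
is $\sum_{j\notin S}u_j$. So an input with $O(t)$ symbols makes the
algorithm list $2^t-1$ distinct equations.

\subsection{Problems with translating one atom at a time}
The equations just listed simplify to $u_1=\cdots=u_t=0$, and one might
hope always to find such a short form directly. That would solve a
long-standing open problem in derandomization; see~\cite{SY}, and~\cite{ST}
for recent work on it.

\begin{proposition}\label{prop:pit}
Suppose that a deterministic polynomial-time algorithm, given $F$ and an
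atom $A$ of $F$, returns a quantifier-free, division-free formula that
computes the fair value of $A$ at every point. Then it can be decided in
deterministic polynomial time whether a division-free term represents the
zero polynomial.
\end{proposition}
\begin{proof}
Given $f(Y)$, take $F=\forall x\exists Y[\dv(1,x+f(Y))=0]$ and consider the
origin. If $f$ is the zero polynomial, the culprit is $x$ and the fair
value is \true. Otherwise the atom is either defined and false, or has its
culprit in $Y$, and the fair value is \false. The returned formula can be
evaluated at the origin in polynomial time, since its terms are trees.
\end{proof}

The values used in this proof are those required by the specification of
Brown's subroutine translate$(F,A)$. Our algorithm avoids the obstacle by
being correct only after the quantifiers have been applied.

\subsection{Problems with expanding polynomials}
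If no variables may be added, polynomials have to stay unexpanded.

\begin{proposition}\label{prop:expanded}
Every quantifier-free, division-free formula for the fair value of
$z=\sum_{j=1}^t\dv(1,y_j+1)$, with all variables free, contains an atom
whose two sides differ by a polynomial with at least $2^t$ monomials.
\end{proposition}
\begin{proof}
The formula defines the graph of $\varphi=\sum_j1/(y_j+1)$, which has empty
interior. Hence the product of the nonzero polynomials of its atoms
vanishes on the graph. One of them, say $g=\sum_{i\leq e}g_i(y)z^i$ with
$g_e\neq0$, therefore satisfies $g(y,\varphi)=0$ in $\R(y)$. Multiplying by
$(y_j+1)^e$ and setting $y_j=-1$ shows that $g_e$ vanishes on the
hyperplane $y_j=-1$, for each $j$. A nonzero polynomial with this property
has at least two nonzero coefficients as a polynomial in $y_t$, and each of
them vanishes on the other $t-1$ hyperplanes. By induction it has at least
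$2^t$ monomials.
\end{proof}

\section{What does a translation have to compute?}\label{sec:what}

\subsection{Fair-SAT}
We recall the definitions of~\cite{Brown}, specialized to positive prenex
formulas. The \emph{partial evaluation} of a formula at $x=\alpha$
substitutes $\alpha$ for $x$. An atom that is then undefined for all values
of the remaining variables is replaced by a fresh propositional variable
$U_i$. Any other atom with no variables left is replaced by its truth
value.\footnote{Brown tests the two sides of an atom separately. The
condition is the same, because by Lemma~\ref{lem:clear} each side is
defined exactly off the zero set of a polynomial. We evaluate
variable-free subterms like any others.} The operation \emph{flop}
exchanges $\exists$ with $\forall$, $\wedge$ with $\vee$, \true{} with
\false, each relation with its negation, and $U_i$ with $\neg V_i$. Only
literals of the forms $U_i$ and $\neg V_i$ arise, and no propositional
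variable occurs twice.

\begin{definition}[fair-SAT]
A propositional formula is fair-SAT if it is true when its $U$-variables
are quantified universally and then its $V$-variables existentially. A
closed formula $\exists x[G]$ is fair-SAT if the partial evaluation of $G$
at some $x=\alpha$ is fair-SAT. A closed formula $\forall x[G]$ is fair-SAT
if $\exists x[\mathrm{flop}(G)]$ is not.
\end{definition}

\begin{definition}[translation]
A division-free formula $H$ with free variables in $X_0$ is a
\emph{translation} of $F$ if, for every value $a_0$ of $X_0$, $H(a_0)$ is
true exactly when the partial evaluation of $F$ at $a_0$ is fair-SAT.
\end{definition}

The next lemma is implicit in Brown's correctness proof.

\begin{lemma}\label{lem:value}
The partial evaluation of $F$ at $a_0$ is fair-SAT if and only if
$Q_1a_1\cdots Q_ka_k[\Phi]$ holds when each atom is given its fair value at
$(a_0,\ldots,a_k)$.
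\end{lemma}
\begin{proof}
First take closed formulas. We allow real constants, literals $U_i$, read
as \false, and literals $\neg V_i$, read as \true. We use induction on the
number of variables. If there are none, the claim holds because the formula
is monotone in these literals.

Suppose the first variable $x$ is existential. Partial evaluation at
$x=\alpha$ puts $U$-variables in place of exactly those atoms whose culprit
is $x$ at points with first coordinate $\alpha$. Their fair value is
\false, and the fair values of the other atoms are unchanged. So the
induction hypothesis gives the claim. If $x$ is universal, flop dualizes
the quantifiers and connectives, and negates every fair value and every
literal as we read it. So the claim follows from the existential case.

Finally, substituting a value for a free variable has the same effect on
the atoms as it does for an existential variable.
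\end{proof}

\subsection{Clearing denominators}
Adding fractions in the usual way copies subterms. Brent's balancing
method~\cite{Brent} keeps the copying under control. We include the
argument because we need the exact domain of definition.

\begin{lemma}\label{lem:clear}
Given a term $T$, one can compute in polynomial time division-free terms
$p_T,q_T,D_T$ with the following properties. The term $T$ is defined at $a$
if and only if $D_T(a)\neq0$. In that case $q_T(a)\neq0$ and
$T(a)=p_T(a)/q_T(a)$.
\end{lemma}
\begin{proof}
Give a leaf $v$ the pair $(v,1)$. If two terms have pairs $(p_1,q_1)$ and
$(p_2,q_2)$, give their sum or difference, their product and their quotient
the pairs
\[
(p_1q_2\pm p_2q_1,\ q_1q_2),\qquad (p_1p_2,\ q_1q_2),\qquad (p_1q_2,\ q_1p_2).
\]
This defines polynomials $(p_T,q_T)$. By induction, wherever $T$ is defined
we have $q_T\neq0$ and $T=p_T/q_T$. Let $D_T$ be the product of $p_{T_2}$
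over all subterms $\dv(T_1,T_2)$ of $T$. Where $T$ is defined, every factor
is nonzero. Where it is not, an innermost failing division gives a zero
factor.

It remains to write $p_T$ and $q_T$ as short terms. Allow leaves with pair
$(1,0)$ or $(0,1)$. Suppose $T$ has $L\geq12$ leaves. By repeatedly passing
to the larger child we find a subtree $S$ with more than $L/3$ and at most
$2L/3$ leaves. Let $T'$ and $T''$ result from replacing $S$ by the leaves
$(1,0)$ and $(0,1)$. The rules above are bilinear in the two pairs, so
\[
p_T=p_Sp_{T'}+q_Sp_{T''},\qquad q_T=p_Sq_{T'}+q_Sq_{T''}.
\]
Each right side uses four polynomials of trees with at most $3L/4$ leaves.
We recurse, using the rules directly below $12$ leaves. Since
$\log_{4/3}4<5$, this gives terms with $O(L^5)$ leaves in polynomial time.
\end{proof}

To \emph{clear} an atom $f\ \sigma\ g$ is to replace it by
$p_Tq_T\ \sigma\ 0$, where $T=f-g$. This preserves its truth value wherever
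it is defined. For the atom $A_r$ we write $B_r$ for the cleared atom and
$D_r$ for $D_T$.

\subsection{Guards}
Call $F$ \emph{exceptional} if it has free variables and begins with
$\forall$. Put $b=0$ if $F$ is exceptional or $k=0$, and $b=1$ otherwise.
For $a=(a_0,\ldots,a_k)$ let
\[
Z_i(a)=\{r : D_r(a_0,\ldots,a_i,X_{i+1},\ldots,X_k)\text{ is the zero polynomial}\}.
\]
This set depends only on $a_0,\ldots,a_i$. We write
\[
G\then_i G' \quad\text{for}\quad
\begin{cases}G\wedge G'&\text{if }Q_i=\exists,\\
\neg G\vee G'&\text{if }Q_i=\forall,\end{cases}
\]
and group chains of these operators to the right. For any subsets
$Z_b,\ldots,Z_k$ of $\{1,\ldots,m\}$, let $\Phi[Z_b,\ldots,Z_k](a)$ be the
value of $\Phi$ when each $A_r$ is replaced by
\begin{equation}\label{eq:guard}
[r\notin Z_b]\then_b\cdots\then_{k-1}[r\notin Z_k]\then_k B_r(a).
\end{equation}
This is Brown's nesting of guards. With $Z_i=Z_i(a)$, expression
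\eqref{eq:guard} is the fair value of $A_r$ at $a$. (When $b=1$ no guard is
needed for $X_0$, which is then empty or has the same owner as $X_1$.) By
Lemma~\ref{lem:value}, a translation must therefore be equivalent to
\begin{equation}\label{eq:game}
Q_1a_1\cdots Q_ka_k\ \Phi[Z_b(a),\ldots,Z_k(a)](a).
\end{equation}

We read a prenex formula as a game. At \emph{level} $i$, player $Q_i$
chooses values for $X_i$. Player $\exists$ wins if the quantifier-free part
comes out true, and player $\forall$ wins otherwise. Thus $G\then_iG'$ is a
loss for $Q_i$ if $G$ fails, and is $G'$ otherwise. Since $\Phi$ is
monotone and $G\then_iG'$ is monotone in $G'$, we obtain the following.

\begin{lemma}\label{lem:mono}
If $\Phi[Z_b,\ldots,Z_k](a)$ is a win for a player, it remains so when the
sets $Z_i$ at the other player's levels are enlarged. \qed
\end{lemma}

\section{Handling nullification with the given variables}\label{sec:alg}
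By Lemma~\ref{lem:mono}, the player at level $i$ wants $Z_i$ to be small.
We let that player announce a bound $c$ on its size, and name a test point
at which at most $c$ of the $D_r$ vanish. The opponent may demand an
\emph{audit}. The original game is then abandoned, and all the remaining
variables are used to compute the test point.

If there is no audit, each later variable $x$ does two jobs. A fixed
many-to-one function $\rho(x)$ gives its value in the original game, and
$x$ itself is a coordinate of a point at which the $D_r$ are tested for
vanishing. The later moves must respect the announced bound. If the bound
is exact, it leaves no room for accidental zeros. Using an exact count to
certify a set is the census idea familiar from~\cite{Immerman,Szelepcsenyi}.

\subsection{Test points, labels and counting}
Let $d$ be $k+1$ times the total number of leaves in the terms
$D_1,\ldots,D_m$. Thus $d\geq(k+1)\sum_r\deg D_r$, where the zero
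polynomial is given degree $0$. Put $M=2d+1$, and let $K$ be the least
positive integer with
\begin{equation}\label{eq:K}
2^K>(KM^nd+1)^{2n}.
\end{equation}
Then $K=O(n^2\log M)$. Let $\pi_1,\ldots,\pi_K$ be the first $K$ primes.

\begin{definition}[test points]
For $0\leq t\leq n$ and $1\leq j\leq K$, let
\[
\tau_t(j)=\big(\pi_j^{1/M},\ \pi_j^{1/M^2},\ \ldots,\ \pi_j^{1/M^t}\big)\in\R^t.
\]
\end{definition}
As $M$ is odd, $\tau_t(j)$ is the only real solution of
$y_1^M=\pi_j,\ y_2^M=y_1,\ \ldots,\ y_t^M=y_{t-1}$. These equations use no
variables other than the $t$ coordinates.

\begin{definition}[labels]
A \emph{label} is a pair of integers $(c,j)$ with $0\leq c\leq m$ and
$1\leq j\leq K$. Put $N=(d+2)(m+1)K$. Assign the open intervals $(h-1,h)$,
$h=1,\ldots,N$, to the labels, giving $d+2$ intervals to each. Let
\[
\rho(x)=\sum_{h=0}^N\dv(1,x-h).
\]
We apply $\rho$ to tuples coordinatewise.
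\end{definition}
On each of the $N$ intervals $\rho$ decreases continuously from $+\infty$
to $-\infty$. So every real number has $d+2$ preimages with any prescribed
label. The label $(c_i,j_i)$ of a move at level $i\geq1$ is that of the
interval containing its first coordinate. Free variables cannot carry a
label. When $b=0$ we therefore supply a label $\lambda_0=(c_0,j_0)$
separately, and this is the source of the disjunction in the exceptional
case.

To count zeros we use Ben-Or's interpolation trick (see~\cite{NW}). For
real $z_1,\ldots,z_m$, the coefficient of $\xi^c$ in $\prod_r(\xi+z_r^2)$ is
positive exactly when at most $c$ of the $z_r$ vanish. Lagrange
interpolation at $\xi=0,\ldots,m$ expresses this condition as a single atom
\[
\atmost_c(z_1,\ldots,z_m):\qquad
\sum_{h=0}^m\mu_{c,h}\prod_{r=1}^m(h+z_r^2)>0 .
\]
After scaling by $m!$, the $\mu_{c,h}$ are integers computable in time
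polynomial in $m$.

\subsection{The translation algorithm}
For $b\leq i\leq k$ define the terms
\[
E_{r,i}=D_r\big(X_0,\rho(X_1),\ldots,\rho(X_i),X_{i+1},\ldots,X_k\big).
\]
The \emph{link} of a variable $v$ is the equation $v^M=v'$, where $v'$ is
the preceding variable. The algorithm assembles the following
quantifier-free formulas.
\begin{itemize}
\item $\Dom_l$, for $1\leq l\leq k$, says that every variable of $X_l$ lies
in one of the $N$ intervals.
\item $\Lab_{l,\lambda}$, for $1\leq l\leq k$, says that the first variable
of $X_l$ lies in an interval with label $\lambda$. The formula
$\Lab_{0,\lambda}$ is \true{} if $\lambda=\lambda_0$, and \false{} otherwise.
\item $\Claims_l$, for $b\leq l\leq k$, says that the bounds announced so
far are respected:
\[
\Claims_l=\bigwedge_{i=b}^{l}\ \bigvee_{(c,j)}
\big[\Lab_{i,(c,j)}\wedge\atmost_c(E_{1,i},\ldots,E_{m,i})\big].
\]
We write $\Claims_l^{\pm}$ for $\Claims_l$ if $Q_l=\exists$, and for
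$\neg\Claims_l$ if $Q_l=\forall$.
\item $\Start_l$, for $b<l\leq k$, is the conjunction of
$\bigvee_{(c,j)}[\Lab_{l-1,(c,j)}\wedge v^M=\pi_j]$, where $v$ is the first
variable of $X_l$, with the links of the other variables of $X_l$.
\item $\Follow_l$, for $2\leq l\leq k$, is the conjunction of the links of
all variables of $X_l$.
\item $\Audit_l$, for $b\leq l<k$, is
\[
\Follow_{l+2}\then_{l+2}\cdots\then_{k-1}\Follow_k\then_k\Claims_l^{\pm}.
\]
For $l=k-1$ this is just $\Claims_l^{\pm}$.
\item $\Psi$ is the result of replacing each $A_r$ in $\Phi$ by
\[
[E_{r,b}\neq0]\then_b\cdots\then_{k-1}[E_{r,k}\neq0]\then_k
B_r\big(X_0,\rho(X_1),\ldots,\rho(X_k)\big).
\]
\end{itemize}

\begin{algorithm}[H]
\caption{fasttranslate$(F)$}\label{alg:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a positive prenex formula $F$, possibly with divisions}
\Output{a translation $H$ of $F$. If $F$ is not exceptional, $H$ is prenex
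with the same variables and quantifier blocks as $F$. Otherwise $H$ is a
disjunction of $(m+1)K$ such prenex formulas.}
compute the $B_r$ and $D_r$\;
\lIf{$k=0$}{return $\Phi$ with each $A_r$ replaced by $D_r\neq0\wedge B_r$}
$R_k=\Claims_k\then_k\Psi$\;
\For{$l$ from $k-1$ down to $b$}{
$R_l=[\Start_{l+1}\wedge\Audit_l]\vee
[\neg\Start_{l+1}\wedge(\Dom_{l+1}\then_{l+1}R_{l+1})]$\;
}
\eIf{$F$ is not exceptional}{
$H=Q_1X_1\cdots Q_kX_k[\Dom_1\then_1R_1]$\;
}{
$H=\bigvee_{\lambda_0}Q_1X_1\cdots Q_kX_k[R_0]$, with one copy of $R_0$ for
each label $\lambda_0$\;
}
clear every atom of $H$ that contains a division, and return the result\;
\end{algorithm}

\begin{example}
Let $f$ be division-free, and consider
\[
F=\forall x\exists Y[x\neq0\vee\dv(1,x+f(Y))=0].
\]
This is fair-SAT exactly when $f$ is the zero polynomial. As polynomials,
$D_1=1$ and $D_2=x+f(Y)$. The moves of interest for $\forall$ have
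$\rho(x)=0$, so that $E_{2,1}=f(Y)$.

Suppose $f$ is zero. If $\forall$ announces $c_1=0$, then $\exists$ plays
the named test point and wins the audit, since $f$ vanishes there. If
$c_1\geq1$, then $\exists$ makes any other move in the intervals with
$c_2=2$. She wins because $E_{2,1}=0$ makes the guarded second atom true.

Suppose $f$ is not zero. Then $\forall$ announces $c_1=0$ and names a test
point at which $f\neq0$, which exists by Lemma~\ref{lem:test} below. An
audit is now a loss for $\exists$. Without one, $\Claims_2$ forces her to
play $Y$ with $f(Y)\neq0$. The guarded second atom is then false, whatever
the value of $\rho(Y)$.

The algorithm does not need to know which of the two cases holds.
\end{example}

\section{Proving properties of test points and audits}\label{sec:props}

\subsection{The test points detect nullification}
Roots of primes and their conjugates were used for identity testing by Chen
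and Kao~\cite{CK}, for polynomials with integer coefficients. Our
coefficients depend on arbitrary real numbers chosen by the players. We
deal with this by a counting argument in the spirit of~\cite{HS}, using two
published results.
\begin{enumerate}
\item (Besicovitch~\cite{Besicovitch}.) For distinct primes
$\pi_1,\ldots,\pi_K$ and a positive integer $e$, the field
$\Q(\pi_1^{1/e},\ldots,\pi_K^{1/e})$ has degree $e^K$ over $\Q$.
\item (R\'onyai, Babai and Ganapathy~\cite{RBG}.) The \emph{zero pattern}
of an indexed family of polynomials at a point is the set of indices of
those that vanish there. Over any field, a family of $s$ polynomials of
degree at most $d$ in $p$ variables has at most
$\binom{sd+p}{p}\leq(sd+1)^p$ zero patterns.
\end{enumerate}

\begin{lemma}\label{lem:test}
Let $f\in\Q[W,Y]$ have total degree at most $d$, where $W$ has at most $2n$
variables and $Y$ has $t\leq n$. If $\beta$ is a real point such that
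$f(\beta,Y)$ is not the zero polynomial, then $f(\beta,\tau_t(j))\neq0$ for
some $j\leq K$.
\end{lemma}
\begin{proof}
The case $t=0$ is trivial. Otherwise put $e=M^t$, $\theta_j=\pi_j^{1/e}$ and
\[
g(W,z)=f\big(W,z^{M^{t-1}},\ldots,z^M,z\big).
\]
Since $M>d$, distinct monomials of $f(\beta,Y)$ go to distinct powers of
$z$, so $g(\beta,z)$ is not zero. Also $\deg_zg\leq dM^{t-1}<e/2$, and
$g(\beta,\theta_j)=f(\beta,\tau_t(j))$. Suppose these values are zero for
all $j$.

Let $S_j$ be the set of the $e$ complex $e$th roots of $\pi_j$. By
Besicovitch's theorem, $\Q(\theta_1,\ldots,\theta_K)$ has $e^K$ embeddings
into $\C$. Each is determined by the image of $(\theta_1,\ldots,\theta_K)$,
which lies in $S_1\times\cdots\times S_K$. So every tuple
$(\eta_1,\ldots,\eta_K)$ in this product is such an image. The
corresponding embedding extends to the finitely generated field
$\Q(\theta_1,\ldots,\theta_K,\beta)$, because $\C$ is algebraically closed
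and has infinite transcendence degree. If $\beta'$ is the image of $\beta$,
then $g(\beta',z)$ is a nonzero polynomial that vanishes at
$\eta_1,\ldots,\eta_K$.

Now consider the $Ke$ polynomials $g(W,\eta)\in\C[W]$, indexed by
$\eta\in S_1\cup\cdots\cup S_K$. They have degree at most $d$. Their zero
pattern at $\beta'$ contains $\eta_1,\ldots,\eta_K$ and has fewer than
$e/2$ elements. One such pattern accounts for at most $(e/2)^K$ of the
$e^K$ tuples. Therefore
\[
e^K\leq(Ked+1)^{2n}(e/2)^K,
\]
which contradicts \eqref{eq:K} because $e\leq M^n$.
\end{proof}

\subsection{Sound positions}
Assume $k\geq1$ and fix the value $x_0=a_0$ of $X_0$. We study the game for
$H$. When $b=0$ we regard the choice of a disjunct $\lambda_0$ as a move by
$\exists$ at level $0$. For $i\geq1$ we write $x_i$ for the move at level
$i$ and $a_i=\rho(x_i)$ for its \emph{decoding}.

\begin{definition}
Let $b\leq l\leq k$. The position after level $l$ is \emph{ordinary} if
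$\Dom_i$ holds for $1\leq i\leq l$ and $\Start_i$ fails for $b<i\leq l$.
Its \emph{named point} is $\tau_t(j_l)$, where $t$ is the number of
variables after $X_l$. An ordinary position is \emph{sound} if $\Claims_l$
holds when those variables are set to the named point.
\end{definition}

At an ordinary position after level $l$, the outcome of every continuation
is the value of $R_l$. Moreover $\Claims_l$ applies $\rho$ only to
$X_1,\ldots,X_l$, so its atoms are defined whatever the later moves are. If
$l=k$, the atoms of $\Psi$ are defined too. The arguments below evaluate
atoms with divisions only in these situations. Hence the clearing in the
last line of the algorithm does not affect them.

\begin{lemma}\label{lem:audit}
At an ordinary position after level $l<k$, exactly one move satisfies
$\Start_{l+1}$. After that move, $Q_l$ has a winning strategy if the
position was sound, and $Q_{l+1}$ has one otherwise.
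\end{lemma}
\begin{proof}
The move is unique because $M$ is odd, and after it the outcome is
$\Audit_l$. At each later level $h$ exactly one move satisfies $\Follow_h$,
and the first player to make any other move loses. If nobody does so, the
variables after $X_l$ form the named point. The outcome is then
$\Claims_l^{\pm}$ at that point, which is a win for $Q_l$ exactly when the
position was sound.
\end{proof}

The next lemma says that a player can make any move of the original game,
announce the exact count, and respect all earlier announcements.

\begin{lemma}\label{lem:extend}
Let $1\leq l\leq k$. Suppose that $l=b$, or that the position after level
$l-1$ is sound. For every value $a_l$ of $X_l$ there is a move $x_l$ with
$\rho(x_l)=a_l$ and $c_l=|Z_l(a)|$ that leads to a sound position. If
$b=0$, there is likewise a label $\lambda_0$ with $c_0=|Z_0(a)|$ that gives
a sound position after level $0$.
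\end{lemma}
\begin{proof}
Let $Y$ consist of the $t$ variables after $X_l$. Consider the real
polynomials
\begin{align*}
f_{r,i}(X_l,Y)&=D_r(a_0,\ldots,a_i,x_{i+1},\ldots,x_{l-1},X_l,Y)
&&(b\leq i<l),\\
f_{r,l}(X_l,Y)&=D_r(a_0,\ldots,a_l,Y).
\end{align*}
For each $i<l$, at most $c_i$ of the $f_{r,i}$ are the zero polynomial,
since by soundness at most $c_i$ of them vanish at the previous named
point. Exactly $|Z_l(a)|$ of the $f_{r,l}$ are the zero polynomial. Let $f$
be the product of all the $f_{r,i}$, $b\leq i\leq l$, that are not zero. It
is a nonzero polynomial of degree at most $d$.

We choose the label first. Take a real point $u$ for which $f(u,Y)$ is not
the zero polynomial. Then $f(u,Y)$ arises from an integer polynomial of
total degree at most $d$ by substituting the coordinates of
$a_0,\ldots,a_l$ and of $x_1,\ldots,x_{l-1},u$. There are at most $2n$ of
these. By Lemma~\ref{lem:test}, $f(u,\tau_t(j))\neq0$ for some $j\leq K$.
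So $f(X_l,\tau_t(j))$ is a nonzero polynomial of degree at most $d$. Put
$\lambda=(|Z_l(a)|,j)$.

Each coordinate of $a_l$ has $d+2$ preimages under $\rho$ in intervals with
label $\lambda$. If $l>b$, discard $\pi_{j_{l-1}}^{1/M}$ from the choices
for the first coordinate, so that $\Start_l$ will fail. At least $d+1$
choices remain for each coordinate. A nonzero polynomial of degree at most
$d$ cannot vanish on such a grid, so we can choose $x_l$ in it with
$f(x_l,\tau_t(j))\neq0$.

The new position is ordinary and has named point $\tau_t(j)$. At that point
$E_{r,i}$ has the value $f_{r,i}(x_l,\tau_t(j))$ for $b\leq i\leq l$, and
this value is zero only if $f_{r,i}$ is the zero polynomial. So at most
$c_i$ of these values vanish for each $i$, and the position is sound.

For level $0$, let $Y$ consist of all the quantified variables. Take
$c_0=|Z_0(a)|$, and obtain $j_0$ by applying Lemma~\ref{lem:test} to the
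product of the nonzero polynomials $D_r(a_0,Y)$.
\end{proof}

\section{Correctness and cost of the translation}\label{sec:correct}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} computes a translation of any positive prenex
formula $F$ in deterministic time polynomial in the length of $F$, with
polynomials written as unexpanded terms. If $F$ is closed or does not begin
with $\forall$, the translation is prenex and has the same variables and
quantifier blocks as $F$. Otherwise it is a disjunction of polynomially
many prenex formulas with those variables and blocks. The polynomial bounds
do not depend on the number of blocks.
\end{theorem}
\begin{proof}
The output has the stated form by construction. For $k=0$ the theorem
follows from Lemmas~\ref{lem:value} and~\ref{lem:clear}, so assume
$k\geq1$.

\emph{Cost.} By Lemma~\ref{lem:clear}, the $B_r$ and $D_r$ are computed in
polynomial time. The numbers $d,M,K,N$ and $\pi_K$ are therefore
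polynomially bounded in value, and can be computed in polynomial time. Each
$E_{r,i}$ is a copy of $D_r$ in which some leaves are replaced by terms
with $O(N)$ leaves. It follows that all the formulas listed before the
algorithm have polynomial size. Each $R_l$ contains only one copy of
$R_{l+1}$, so the sizes add over the levels. The last line applies
Lemma~\ref{lem:clear} at most once to each atom.

\emph{Correctness.} Fix $a_0$, and let $P$ be the player who has a winning
strategy in the game \eqref{eq:game}. It suffices to show that $P$ also has
one in the game for $H$. As long as the position is ordinary, $P$ moves at
level $l$ as follows.
\begin{enumerate}
\item If $l>b$ and the position after level $l-1$ is not sound, $P$ makes
the move satisfying $\Start_l$, and wins by Lemma~\ref{lem:audit}.
\item Otherwise $P$ takes the value $a_l$ that the winning strategy for
\eqref{eq:game} prescribes after $a_0,\ldots,a_{l-1}$, and makes the move
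given by Lemma~\ref{lem:extend}. At level $0$, $P$ only chooses the label
given by that lemma.
\end{enumerate}
After a move of the second kind, the position is sound and $c_l=|Z_l(a)|$.

Consider a move by the opponent at level $l$. If $l>b$, it is made from a
sound position. So if it satisfies $\Start_l$, then $P$ wins by
Lemma~\ref{lem:audit}. Any other move that violates $\Dom_l$ loses at once.
All remaining moves lead to an ordinary position.

We are left with plays that reach an ordinary position after level $k$. If
that position is not sound, then the opponent moved last and $\Claims_k$
fails, so $R_k$ is a win for $P$. Suppose it is sound. Then $\Claims_k$
holds at the point $x=(x_0,\ldots,x_k)$ that was played, and the outcome is
\[
\Psi(x)=\Phi[Z'_b,\ldots,Z'_k](a),\qquad\text{where }
Z'_i=\{r:E_{r,i}(x)=0\}.
\]
The zero polynomial vanishes everywhere, so $Z'_i\supseteq Z_i(a)$ at every
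level. At the levels of $P$ we also have $|Z'_i|\leq c_i=|Z_i(a)|$, so
$Z'_i=Z_i(a)$ there. The decoded play follows $P$'s winning strategy, so
$\Phi[Z_b(a),\ldots,Z_k(a)](a)$ is a win for $P$. By Lemma~\ref{lem:mono},
so is $\Psi(x)$.
\end{proof}

\section{Translating with random bits or with new variables}\label{sec:other}

\subsection{Random test points}
Randomization removes the disjunction in the exceptional case. The
following is a direct application of the method of Heintz and
Schnorr~\cite{HS}.

\begin{theorem}\label{thm:random}
There is a randomized algorithm that, given a positive prenex formula $F$
and an integer $\kappa\geq1$, runs in time polynomial in $\kappa$ and the
length of $F$. It returns a division-free prenex formula, with unexpanded
terms and with the variables and blocks of $F$, that is a translation of
$F$ with probability at least $1-2^{-\kappa}$.
\end{theorem}
\begin{proof}
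Choose $w_1,\ldots,w_J$ independently and uniformly from
$S=\{1,\ldots,2d\}^n$. Write $w^{>i}$ for the coordinates of $w$ after block
$i$. In \eqref{eq:guard}, replace $[r\notin Z_i]$ by
\[
\bigvee_{j=1}^J D_r(X_0,\ldots,X_i,w_j^{>i})\neq0 .
\]
If all these replacements are correct at all real points, the resulting
formula is equivalent to \eqref{eq:game}.

Fix $r$ and $i$. The replacement is correct wherever $r\in Z_i(a)$. The
family $D_r(X_0,\ldots,X_i,w^{>i})$, indexed by $w\in S$, has at most
$((2d)^nd+1)^n$ zero patterns. At a point with $r\notin Z_i(a)$, the
pattern contains at most half of $S$, by the Schwartz--Zippel
bound~\cite{Schwartz}. An error at that point requires all the $w_j$ to lie
in the pattern. So the total probability of error is at most
$m(k+1)((2d)^nd+1)^n2^{-J}$. A polynomially bounded $J$ makes this at most
$2^{-\kappa}$.
\end{proof}

\subsection{A translation of linear size}
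With new variables no test points are needed. Each player can exhibit a
point at which an atom is defined and which agrees with the play for as
long as possible. Two such points per atom suffice, however many blocks
there are. In the next theorem, an occurrence of a variable or a constant
counts as one symbol.

\begin{theorem}\label{thm:linear}
Let $F$ be a positive prenex formula with $s$ symbols. Suppose that
$k\geq2$, or that $k=1$ and $F$ is not exceptional. Then one can compute in
deterministic polynomial time a prenex translation of $F$ with $O(s)$
symbols. Its prefix is that of $F$, with variables added to at most the
last two blocks. Each of its atoms compares with zero a polynomial of
degree at most two with at most three monomials.
\end{theorem}
\begin{proof}
We translate the statement about fair values in Lemma~\ref{lem:value}. In
this proof we allow $X_0$ to have either owner. The negation of such a
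statement is then of the same kind, with relations negated and with
connectives, quantifiers and owners exchanged. By negating before and after
the translation if necessary, we may assume $Q_k=\exists$.

We evaluate an atom $A$ at a tuple of variables $y$ in the manner of
Tseitin~\cite{Tseitin}. For each subterm add a variable $z$ to $X_k$, with
a constraint defining it. For a leaf $v$ this is $z=v$. For an operation
whose arguments have variables $z',z''$ it is $z=z'\pm z''$, or $z=z'z''$,
or
\[
(z''\neq0\wedge zz''=z')\vee(z''=0\wedge z=0).
\]
These constraints are conjoined to the whole quantifier-free part. They
have exactly one solution for each value of $y$. At that solution, $A$ is
defined exactly when the conjunction $\Def(y)$ of the conditions $z''\neq0$
for its divisions holds. Its truth value $A(y)$ is then a comparison of two
variables. If $k=1$, every variable is owned by $\exists$, and it suffices
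to replace $A$ by $\Def(y)\wedge A(y)$.

Let $k\geq2$, and let $y=(y_1,\ldots,y_t)$ list the variables of $A$ in
order. Add new variables $g_1,\ldots,g_t$ to the universal block $X_{k-1}$
and $w_1,\ldots,w_t$ to $X_k$, separately for each atom. Evaluate $A$ at
each of $y,g,w$ as above. Put $I_{t+1}=J_{t+1}=\false$ and, for $e\leq t$,
\[
I_e=\begin{cases}w_e\neq y_e\vee I_{e+1}&\text{if $\forall$ owns $y_e$},\\
w_e=y_e\wedge I_{e+1}&\text{otherwise},\end{cases}
\qquad
J_e=g_e\neq y_e\vee(w_e=y_e\wedge J_{e+1}).
\]
Thus $I_1$ says that $w$ differs from $y$, and first does so at a variable
owned by $\forall$. Given this, $J_1$ says that $g$ differs from $y$ at or
before that variable. Let $\varepsilon$ be \true{} if $\forall$ owns the
first variable of $F$, and \false{} otherwise. Replace $A$ by
\[
A'=[\Def(y)\wedge A(y)]\ \vee\ [\varepsilon\wedge\neg\Def(g)]\ \vee\
[\Def(w)\wedge I_1\wedge(\neg\Def(g)\vee J_1)].
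\]
The result has $O(s)$ symbols and atoms of the stated form. Fix
$a_0,\ldots,a_{k-1}$. We prove two claims.

\emph{(i) If the fair value of $A$ at $a=(a_0,\ldots,a_k)$ is \true, then
for every $g$ some $w$ makes $A'$ true.} If $A$ is defined at $a$, the
first disjunct holds. If $A$ is defined nowhere, its culprit is the first
variable of $F$, and the second disjunct holds. Otherwise the culprit is
some $y_e$ owned by $\forall$. Choose $w$ at which $A$ is defined and which
agrees with $a$ on $y_1,\ldots,y_{e-1}$. Every tuple at which $A$ is
defined differs from $a$ at or before $y_e$. Applying this to $w$ and $g$
gives the third disjunct.

\emph{(ii) There is a $g$ such that, for all $a_k$ and $w$, $A'$ implies
that the fair value of $A$ at $a$ is \true.} If $A$ is defined nowhere,
only the second disjunct can hold, and it implies $\varepsilon$, which is
the fair value. Otherwise choose $g$ at which $A$ is defined and which
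agrees with $a$ on as long an initial segment as possible of the $y_e$
outside $X_k$. The second disjunct fails, and the first gives the
conclusion directly. Suppose the third holds, with $w$ first differing from
$a$ at $y_e$. This variable is owned by $\forall$, so it is outside $X_k$.
Since $g$ differs from $a$ at or before $y_e$, the choice of $g$ shows that
$A$ is undefined at every tuple agreeing with $a$ through $y_e$. But $A$ is
defined at $w$, which agrees with $a$ before $y_e$. So $y_e$ is the culprit
and the fair value is \true.

Since $\Phi$ is monotone and different atoms have different new variables,
(i) and (ii) show that $\exists a_k[\Phi]$, with fair values, is equivalent
to $\forall g\,\exists a_k,w\,[\Phi(A'_1,\ldots,A'_m)]$. Here $g$ and $w$
collect the tuples of all the atoms. Applying the first $k-1$ quantifier
blocks completes the proof.
\end{proof}

\section{Conclusion}
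For closed formulas, division under Brown's semantics can be removed in
deterministic polynomial time without changing the quantifier prefix. A
decision procedure that accepts unexpanded polynomial terms therefore
decides fair-SAT with only polynomial growth in the length and degrees of
its input, and with the same number of variables in every block.
Propositions~\ref{prop:pit} and~\ref{prop:expanded} explain why the
translation treats the formula as a whole and leaves its terms unexpanded.

There are two limitations. First, Algorithm~\ref{alg:main} raises degrees
by a large polynomial factor, and we have not implemented it. On small
inputs Brown's algorithm is likely to be preferable. Second, when $F$ has
free variables and begins with $\forall$, we obtain a single prenex formula
of polynomial size with the original prefix only by randomization. Whether
one can be computed in deterministic polynomial time remains open.

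\end{document}
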